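# A Short Proof of the Lower Bounds for Direct Search with Isotropic Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider search methods in $\mathbb{R}^n$ that draw $\lambda$ isotropically distributed samples around the current point in each iteration and then either stay or move to one of them. Jägersküpper showed that, with probability $1-\mathrm{e}^{-\Omega(n)}$, such a method needs more than $0.69\,bn/\ln(1+3\lambda)$ iterations to divide its distance from a fixed point by $2^b$. His theorem assumes $n\ge4$, a polynomially bounded integer $b\ge1$, and a step-length control with three alternatives per iteration.

We give a short, self-contained proof. Each search point is weighted by its distance from the target raised to the power $2-n$. An isotropic step cannot increase this weight in expectation, and Markov's inequality for the total weight yields the theorem. The proof works for $n\ge3$, all real $b\ge1$, and any step-length control based on past iterations, and it replaces $3\lambda$ by $\lambda$. Changing one line gives the corresponding theorem for a set of $\mu$ candidate solutions.

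*Key words:* direct search, evolution strategies, lower bounds, Newtonian potential, probabilistic analysis

## 1. Introduction

A direct-search method minimizes a function $f\colon\mathbb{R}^n\to\mathbb{R}$ using function values only, and its cost is the number of values it requests. Many such methods, including the basic evolution strategies, produce new points by random steps that favor no direction. How much does this lack of direction cost as the dimension grows?

Jägersküpper (2007b, Theorem 4) gave an answer that holds for every $f$. For $n\ge4$ and $b=\mathrm{poly}(n)$, any method in his framework (recalled in Section 2) needs, with probability $1-\mathrm{e}^{-\Omega(n)}$, more than

$$b\cdot0.69\,n/\ln(1+3\lambda) \tag{1}$$

iterations to divide the distance from the optimum by $2^b$. His argument has four parts. He bounds the probability that one sample halves the distance, by optimizing the step length and estimating a spherical cap. He embeds the run in an exponentially growing search that does not depend on $f$. He argues that each point of this larger search is isotropically distributed around the start, and applies a union bound. Finally, he concatenates $b$ halving phases. A second auxiliary search handles methods with $\mu$ candidate solutions (his Theorem 6).

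Other approaches to lower bounds lead to different statements. The counting argument of Teytaud and Gelly (2006) concerns methods that only compare function values, whereas (1) permits any use of these values in selection. Akimoto, Auger, and Glasmachers (2018) bound the expected hitting time of the (1+1) evolution strategy by a short drift argument for the logarithm of the distance. That argument does not give an exponentially small failure probability.

The proof below replaces all four parts of the original by one inequality: with the target at the origin,

$$\mathsf{E}\,|\boldsymbol{x}+\boldsymbol{m}|^{2-n}\le|\boldsymbol{x}|^{2-n}\qquad\text{for isotropic }\boldsymbol{m}\text{ and }n\ge3 .$$

We prove this in a few lines and sum it over the points of the actual run.

The ingredients are known. The inequality is a form of Newton's shell theorem (cf. Lieb and Loss, 2001, Ch. 9), and the same function is used in the classical proof that Brownian motion is transient (cf. Mörters and Peres, 2010, Ch. 3). Summing weights over a population is standard for branching random walks (Kingman, 1975). For evolutionary algorithms in discrete spaces this was done by Neumann, Oliveto, and Witt (2009). Closest to our calculation is that of Doerr (2020), who combines such a sum with a bound on the reproduction rate and Markov's inequality. Keeping the discarded samples in the analysis is Jägersküpper's idea. Our contribution is the observation that, with Newton's potential as the weight, these ideas give his theorems directly. We are not aware of an earlier proof along these lines.

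## 2. The Framework for the Search Methods

A random vector $\boldsymbol{m}\in\mathbb{R}^n$ is *isotropic* if $\boldsymbol{Rm}$ has the same distribution as $\boldsymbol{m}$ for every orthogonal matrix $\boldsymbol{R}$. Fix an integer $\lambda\ge1$, a starting point $\boldsymbol{x}^{[0]}$, and an initial step-length parameter $\sigma$. Iteration $i=1,2,\dots$ consists of three steps.

(i) Draw the samples $\boldsymbol{y}^{[i]}_k:=\boldsymbol{x}^{[i-1]}+\boldsymbol{m}^{[i]}_k$ for $k=1,\dots,\lambda$.

(ii) Query $f$ at the samples, and select as the new candidate solution $\boldsymbol{x}^{[i]}$ either $\boldsymbol{x}^{[i-1]}$ or one of the samples.

(iii) Update $\sigma$.

Let $\mathcal{H}^{[i]}$ be the history up to the end of iteration $i$, including the decisions in (ii) and (iii). These decisions may follow arbitrary measurable rules, possibly randomized. Our only assumption on the sampling is:

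> Conditioned on $\mathcal{H}^{[i-1]}$, each displacement $\boldsymbol{m}^{[i]}_k$ is isotropic.

Jägersküpper's framework is a special case. There, each displacement is drawn afresh from an isotropic distribution determined by $\sigma$, and step (iii) chooses among three prescribed updates. The variant with $\mu$ candidate solutions is treated at the end of Section 3.

## 3. The Lower Bound

Let $\boldsymbol{x}^*$ be any fixed point, for instance an optimum of $f$. We choose coordinates such that $\boldsymbol{x}^*=\boldsymbol{0}$, and for $n\ge3$ we define the *weight* of a point by

$$\varphi(\boldsymbol{z}):=|\boldsymbol{z}|^{2-n},\qquad\varphi(\boldsymbol{0}):=\infty .$$

We begin with a single sample.

**Lemma 1** *Let $n\ge3$, let $\boldsymbol{x}\in\mathbb{R}^n$ be fixed, and let $\boldsymbol{m}$ be isotropic. Then $\mathsf{E}\,\varphi(\boldsymbol{x}+\boldsymbol{m})\le\varphi(\boldsymbol{x})$.*

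PROOF. For $\delta>0$, the smooth function $h(\boldsymbol{z}):=(|\boldsymbol{z}|^2+\delta)^{1-n/2}$ has gradient and Laplacian

$$\nabla h(\boldsymbol{z})=-\frac{(n-2)\,\boldsymbol{z}}{(|\boldsymbol{z}|^2+\delta)^{n/2}},\qquad \Delta h(\boldsymbol{z})=-\frac{n(n-2)\,\delta}{(|\boldsymbol{z}|^2+\delta)^{n/2+1}}\le0 .$$

Let $\boldsymbol{u}$ be uniform on the unit sphere, and let $B$ be the ball of radius $r>0$ around $\boldsymbol{x}$. By the divergence theorem,

$$\frac{\mathrm{d}}{\mathrm{d}r}\,\mathsf{E}\,h(\boldsymbol{x}+r\boldsymbol{u})=\mathsf{E}\,\langle\nabla h(\boldsymbol{x}+r\boldsymbol{u}),\boldsymbol{u}\rangle=\frac{1}{\operatorname{area}(\partial B)}\int_B\Delta h\le0 .$$

Hence $\mathsf{E}\,h(\boldsymbol{x}+r\boldsymbol{u})\le h(\boldsymbol{x})$ for all $r\ge0$. As $\delta\downarrow0$, monotone convergence gives $\mathsf{E}\,\varphi(\boldsymbol{x}+r\boldsymbol{u})\le\varphi(\boldsymbol{x})$.

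Now let $\boldsymbol{R}$ be a uniformly random orthogonal matrix, independent of $\boldsymbol{m}$. Given $\boldsymbol{m}$, the vector $\boldsymbol{Rm}$ is uniform on the sphere of radius $|\boldsymbol{m}|$. So by isotropy, $\mathsf{E}\,\varphi(\boldsymbol{x}+\boldsymbol{m})=\mathsf{E}\,\varphi(\boldsymbol{x}+\boldsymbol{Rm})\le\varphi(\boldsymbol{x})$. □

We turn to a whole run, started at distance $d>0$ from $\boldsymbol{x}^*$. Let $P^{[i]}$ be the list of all points seen by the end of iteration $i$, that is, the starting point and all samples, selected or not. Its total weight is

$$W^{[i]}:=\sum_{\boldsymbol{z}\in P^{[i]}}\varphi(\boldsymbol{z}) .$$

Iteration $i$ adds $\lambda$ samples around $\boldsymbol{x}^{[i-1]}$, and this point is itself an entry of $P^{[i-1]}$. Thus, by Lemma 1,

$$\mathsf{E}\bigl[W^{[i]}\bigm|\mathcal{H}^{[i-1]}\bigr]\le W^{[i-1]}+\lambda\,\varphi(\boldsymbol{x}^{[i-1]})\le(1+\lambda)\,W^{[i-1]}, \tag{2}$$

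and so $\mathsf{E}\,W^{[i]}\le(1+\lambda)^i\,d^{2-n}$.

For $0<\varepsilon<1$, let $T_\varepsilon$ be the first iteration that produces a sample at distance at most $\varepsilon d$ from $\boldsymbol{x}^*$, with $T_\varepsilon:=\infty$ if there is none. Such a sample alone has weight at least $(\varepsilon d)^{2-n}$. By Markov's inequality, for real $t\ge0$,

$$\mathsf{P}\{T_\varepsilon\le t\}\le\mathsf{P}\bigl\{W^{[\lfloor t\rfloor]}\ge(\varepsilon d)^{2-n}\bigr\}\le(\varepsilon d)^{n-2}\;\mathsf{E}\,W^{[\lfloor t\rfloor]} . \tag{3}$$

This proves the following theorem.

**Theorem 2** *Let $n\ge3$. Let a method as in Section 2 run on any $f\colon\mathbb{R}^n\to\mathbb{R}$, starting at distance $d>0$ from a fixed point $\boldsymbol{x}^*$. Then for all $0<\varepsilon<1$ and $t\ge0$,*

$$\mathsf{P}\{T_\varepsilon\le t\}\le(1+\lambda)^t\,\varepsilon^{\,n-2}.$$

It remains to insert the constants.

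**Corollary 3** *Under the assumptions of Theorem 2, let $b\ge1$ be real. With probability at least $1-4\mathrm{e}^{-0.003n}$, more than $b\cdot0.69\,n/\ln(1+\lambda)$ iterations are needed to generate a point at distance at most $d/2^b$ from $\boldsymbol{x}^*$.*

PROOF. Take $\varepsilon=2^{-b}$ and $t=b\cdot0.69\,n/\ln(1+\lambda)$. The bound in Theorem 2 becomes $q^b$, where $q:=\mathrm{e}^{0.69n}\,2^{2-n}$. Since $b\ge1$ and $\ln2>0.693$, the failure probability is at most $\min\{1,q^b\}\le q\le4\mathrm{e}^{-0.003n}$. □

Every candidate solution is the starting point or a sample, and $\ln(1+\lambda)<\ln(1+3\lambda)$. Hence Corollary 3 contains (1), which is Theorem 4 of Jägersküpper (2007b).

His Corollary 5 follows too. For $\varepsilon\le1/2$, take $b=\log_2(1/\varepsilon)$, count $\lambda$ samples per iteration, and use $0.69/\ln2>0.99$. With probability at least $1-4\mathrm{e}^{-0.003n}$, reaching distance $\varepsilon d$ then takes more than $0.99\,\lambda n\ln(1/\varepsilon)/\ln(1+\lambda)$ samples.

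### Maintaining $\mu$ Candidate Solutions

In this variant the method holds $\mu$ candidate solutions, each with its own $\sigma$. Initially, all of them have distance at least $d>0$ from $\boldsymbol{x}^*$. An iteration picks one candidate as its *basis*, draws $\lambda$ samples around it, and retains $\mu$ of the $\mu+\lambda$ points. Each displacement is isotropic given the history and the choice of the basis.

Let $p$ be an a priori bound on the selection probabilities: whatever the history, each of the $\mu$ candidates becomes the basis with probability at most $p$. Thus $p=1/\mu$ works for uniform selection, $p=2/(\mu+1)$ for rank-proportional selection, and $p=1$ for every rule.

Define $P^{[i]}$, $W^{[i]}$, and $T_\varepsilon$ as before, with $P^{[0]}$ listing the $\mu$ initial points. Points that happen to coincide remain separate entries. Given $\mathcal{H}^{[i-1]}$, each entry of $P^{[i-1]}$ becomes the basis with probability at most $p$ (a discarded entry with probability zero). By Lemma 1, inequality (2) therefore turns into

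$$\mathsf{E}\bigl[W^{[i]}\bigm|\mathcal{H}^{[i-1]}\bigr]\le W^{[i-1]}+\sum_{\boldsymbol{z}\in P^{[i-1]}}p\,\lambda\,\varphi(\boldsymbol{z})=(1+p\lambda)\,W^{[i-1]} .$$

Since $W^{[0]}\le\mu\,d^{2-n}$, we get $\mathsf{E}\,W^{[i]}\le\mu\,(1+p\lambda)^i\,d^{2-n}$. Inequality (3) is unchanged, and it gives:

**Theorem 4** *Let $n\ge3$. Let a method with $\mu$ candidate solutions and selection bound $p$, as just described, run on any $f\colon\mathbb{R}^n\to\mathbb{R}$. Suppose that all initial points have distance at least $d>0$ from a fixed point $\boldsymbol{x}^*$. Then for all $0<\varepsilon<1$ and $t\ge0$,*

$$\mathsf{P}\{T_\varepsilon\le t\}\le\mu\,(1+p\lambda)^t\,\varepsilon^{\,n-2}.$$

For $b\ge1$, $\varepsilon=2^{-b}$, and $t=b\cdot0.69\,n/\ln(1+p\lambda)$, the right-hand side is $\mu q^b$ with $q$ as above. As $\min\{1,\mu q^b\}\le\mu q$ and $\ln(1+p\lambda)\le p\lambda$, we conclude:

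**Corollary 5** *Under the assumptions of Theorem 4, let $b\ge1$ be real. With probability at least $1-4\mu\,\mathrm{e}^{-0.003n}$,*

$$T_{2^{-b}}>\frac{b\cdot0.69\,n}{\ln(1+p\lambda)}\ge\frac{b\cdot0.69\,n}{p\lambda}.$$

For $\mu=\mathrm{poly}(n)$, as assumed by Jägersküpper (2007b), this probability is $1-\mathrm{e}^{-\Omega(n)}$. So we recover his Theorem 6 and Corollary 7, with $p\lambda$ in place of $6p\lambda$.

## 4. Discussion and Conclusion

The proof uses the sign of one Laplacian, the recursion (2), and Markov's inequality. Lemma 1 holds for all step lengths at once, so no optimal length has to be found and no spherical cap has to be measured. Because the lemma is applied conditionally on the past, the dependence of the run on $f$ does no harm. This removes the auxiliary search, and with it the factor 3, which counted the possible updates of $\sigma$. Finally, (3) treats every accuracy directly. There are no phases to concatenate, so we need neither a bound on $b$ nor control over how far a phase overshoots its goal.

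The exponent $n-2$ is the largest one for which Lemma 1 holds. For $\alpha>n-2$ we have $\Delta|\boldsymbol{z}|^{-\alpha}=\alpha(\alpha+2-n)\,|\boldsymbol{z}|^{-\alpha-2}>0$ away from the origin, so the mean of $|\boldsymbol{z}|^{-\alpha}$ over a small sphere exceeds its value at the center. For upper bounds of matching order, attained by particular evolution strategies when $f$ is the distance from $\boldsymbol{x}^*$, see Jägersküpper (2007a) and the discussion in Jägersküpper (2007b, Section 4).

The samples of one iteration need not be independent or identically distributed, since only linearity of expectation was used. Mirrored pairs $\boldsymbol{x}\pm\boldsymbol{m}$ are therefore covered. The argument does require each sample to be isotropically distributed around an initial point or an earlier sample. Like the original theorems, it says nothing about recombination, covariance adaptation, or line searches that choose the length of a step after examining its direction.
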